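# Identifiability, Minimax Rates and Efficiency for Transferring the Contamination Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

An anomaly detector's threshold is usually derived from the contamination factor, the fraction of anomalies in the data. Perini, Vercruyssen, and Davis (2022) transfer this fraction from a source to a target domain by matching the shapes of the normal scores. Their convergence theorem works with known densities and an exact match, and it gives no rate. This paper determines how well the transfer can be done from two finite unlabeled samples, for arbitrary continuous score distributions. First, the target contamination factor is identifiable if and only if the normal shape is not self-similar. The earlier theorem also needs this exception. Second, every other shape admits the parametric rate. Our finite-sample bound tolerates biased data and mismatched shapes, and it is minimax optimal up to a universal constant. Third, we find the smallest possible asymptotic variance and attain it with one estimator for all identifiable shapes, without smoothness assumptions.

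## Introduction

Unsupervised anomaly detectors rank examples by a score. To act on this ranking, a user must decide how many examples to flag, and the natural guide is the *contamination factor*. Measuring it takes labels, which are costly when many related machines or sites each have their own value.

Perini, Vercruyssen, and Davis (2022) address this with TRADE. The method cuts the source scores at the threshold given by the known source contamination factor. It then looks for the target threshold whose rescaled cut is closest in Kullback-Leibler (KL) divergence. Their main result, which we call the *TRADE theorem*, assumes that the target density converges uniformly and that the two true cuts have identical shapes. It concludes that the threshold and the expected contamination estimate converge to the truth.

However, this result leaves the statistical problem open. It treats the densities as given, provides no error bound, and does not cover shapes that are only similar. Moreover, the statement as printed needs an additional hypothesis. If all score densities are uniform, then all cuts have the same shape. The assumptions then hold for every value of the true target threshold, so no method can recover it.

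This paper makes three contributions.

1. We give a necessary and sufficient condition for the transfer to be possible.
2. With $n$ source scores, $m$ target scores and shape mismatch $\eta$, we show that the minimax error is of order $(\eta+n^{-1/2}+m^{-1/2})/\kappa$, where $\kappa$ measures the distance from self-similarity.
3. We compute the exact optimal asymptotic variance and construct an estimator that attains it. For a class of shapes that we characterize, a large source sample makes unlabeled target data as accurate as counting the anomalies in a fully labeled target sample.

As a corollary, we obtain a corrected and quantitative version of the TRADE theorem.

## Related Work

One line of research estimates the contamination factor from detector scores. The closest work is Perini, Vercruyssen, and Davis (2022), from which we take the problem and the idea of matching cuts. Perini, Bürkner, and Klami (2023) later proposed a Bayesian method for a single domain and validated it empirically. We know of no rates or lower bounds for the transfer problem.

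Another line studies mixture proportions. There, the normal component is known (Patra and Sen 2016), directly sampled (Blanchard, Lee, and Scott 2010), shape constrained (Arias-Castro and Jiang 2021), or Gaussian with unknown parameters (Cai and Jin 2010; see Kotekal and Gao 2024 for sharp rates on these parameters). Álvarez-Esteban et al. (2012) compare two samples after trimming. In our setting, both the shape and the scale of the normal component are unknown, and both samples are contaminated.

Several of our tools are classical. After taking negative logarithms, self-similar shapes are almost-lack-of-memory distributions (Chukova and Dimitrov 1992). Our first estimator uses the robustness of minimum distance estimation (Donoho and Liu 1988). The second uses sample splitting and an orthogonality constraint (Bickel 1982; Chernozhukov et al. 2018), and its analysis adapts Huber's (1964) variational description of Fisher information.

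## Preliminaries

Let $F$ and $G$ be the cumulative distribution functions (cdfs) of the source and target scores. They are continuous cdfs on $(0,\infty)$ and need not have densities. Let $\gamma^S,\gamma^T$ be the contamination factors, and put $p=1-\gamma^S\in(0,1)$ and $q=1-\gamma^T$. The true thresholds are the smallest solutions of $F(\lambda^S)=p$ and $G(\lambda^T)=q$.

We assume $q\in[q_0,1]$ for a known $q_0\in(0,1)$, which plays the role of TRADE's lower bound $\delta$ on the threshold. We call $(F,G,q)$ an *instance*. We write $\|\cdot\|$ for the supremum norm, $\wedge$ for the minimum, $K\psi=\int\psi\,dK$, and $N=n\wedge m$.

For cdfs $K,K'$ and $u\in(0,1]$, define the *cut* and the *shape distance* by
$$C_uK=(K/u)\wedge1,\qquad d(K,K')=\inf_{\sigma>0}\|K(\sigma\,\cdot)-K'\|.$$
TRADE's $\lambda$cut of $G$ has cdf $(C_{G(\lambda)}G)(\lambda\,\cdot)$. The function $d$ is a pseudometric, and for $c,u\in(0,1]$,
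$$C_cC_u=C_{cu},\qquad d(C_cK,C_cK')\le d(K,K')/c.\tag{1}$$
For continuous cdfs the infimum is attained, because the norm is continuous in $\sigma$ and tends to 1 as $\sigma\to0$ or $\infty$.

The *normal shape* is $H=C_pF$. The loss of a candidate value $u$ for $q$ is
$$L(u)=u\,d(C_uG,H)=\inf_{\sigma>0}\|G(\sigma\,\cdot)\wedge u-uH\|.\tag{2}$$
For each $\sigma$, the last norm is 1-Lipschitz in $u$. The *mismatch* is $\eta=L(q)$, and an instance is *exact* if $\eta=0$. For positive densities, exactness is the zero-KL assumption of the TRADE theorem. Nothing is assumed about the scores above the thresholds.

## Transferring the Contamination Factor from Finite Samples

We consider the following problem.

**Given:** $n$ source scores with empirical cdf $\hat F$, the value $\gamma^S$, and $m$ target scores with empirical cdf $\hat G$;

**Estimate:** the target contamination factor $\gamma^T$.

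We first measure how much a shape changes when it is cut. We then match the empirical cuts to get a robust estimate. Finally, we refine this estimate to minimize its variance.

### Measuring the Distance from Self-Similarity

**Definition 1.** The shape $H$ is *self-similar* if there are $c\in[q_0,1)$ and $\rho\in(0,1)$ such that $H(\rho x)=cH(x)$ for all $x\le\lambda^S$. Its *sensitivity* is
$$\kappa=\kappa(H)=\inf_{c\in[q_0,1)}\frac{d(C_cH,H)}{1/c-1}.$$

Self-similarity says exactly that $(C_cH)(\rho\,\cdot)=H$. Power laws, including the uniform distribution, are examples. Since $\|C_cH-H\|\le1-c$, we always have $\kappa\le1$.

The ratio in Definition 1 has the form $0/0$ as $c\to1$, so one might expect to need derivatives to control it. This is unnecessary, because many small cuts compose into one large cut.

**Proposition 1.** *We have $\kappa>0$ if and only if $H$ is not self-similar.*

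*Proof.* Let $R(c)$ be the ratio in Definition 1. By Eq. 1 and the triangle inequality,
$$d(C_{c^j}H,H)\le\sum_{i=0}^{j-1}c^{-i}\,d(C_cH,H)=(c^{-j}-1)R(c).$$
Hence $R(c^j)\le R(c)$. Every $c\in[q_0,1)$ has a power in $[q_0,\sqrt{q_0}]$, so $\kappa$ is the infimum of $R$ over this compact interval. The function $R$ is continuous there, by Eq. 2 with $G=H$. Thus $\kappa=0$ if and only if $d(C_cH,H)=0$ for some $c\in[q_0,1)$. As the infimum defining $d$ is attained, this is self-similarity. $\square$

**Proposition 2.** *For every $G$ and all $u,u'\in[q_0,1]$, we have $\kappa|u-u'|\le L(u)+L(u')$.*

*Proof.* Let $u<u'$ and $c=u/u'\in[q_0,1)$. By Definition 1 and Eq. 1,
$$\kappa(u'-u)\le u\,d(C_cH,H)\le u\,d(C_cH,C_cC_{u'}G)+u\,d(C_uG,H)\le L(u')+L(u).\qquad\square$$

### Matching the Empirical Cuts

Our first estimator is $\hat\gamma=1-\hat q$, where
$$(\hat q,\hat\sigma)\in\arg\min_{u\in[q_0,1],\ \sigma>0}\|\hat G(\sigma\,\cdot)\wedge u-u\,C_p\hat F\|.\tag{3}$$
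Its threshold is $\hat\lambda=\inf\{x:\hat G(x)\ge\hat q\}$. The objective depends on $\sigma$ only through one of at most $2nm+1$ orderings of the pooled scores, and it is piecewise linear in $u$. A minimizer can therefore be found in polynomial time.

### Refining the Estimate

We now pass to log-scores, where rescaling becomes a shift, estimated by $\hat\theta=\log\hat\sigma$. In an exact instance, a function supported below the threshold has aligned target mean equal to $q/p$ times its source mean. We look for such a function with low variance and with a mean that is insensitive to small errors in the shift.

Let $N\ge3$ and $k=\lceil\log N\rceil$. Let $P_0$ be the empirical law of the first $n_0=\lceil\sqrt N\rceil$ source log-scores, $P_1$ that of the remaining ones, and $Q$ that of the target log-scores. Let $B$ be the centered cubic B-spline, which is supported on $[-2,2]$. Call $\psi(x)=\sum_j\beta_jB(kx-j)$ *admissible* if $|\beta_j|\le k$ and the sum runs over the integers $|j|\le k^2$ with $P_0(-\infty,(j+2)/k]\le p-1/k$.

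Let $\hat\psi$ solve the convex quadratic program
$$\min_{\psi\text{ admissible}}P_0\psi^2\quad\text{subject to}\quad|P_0\psi-p|\le k^{-1/2},\quad|P_0\psi'|\le k^{-1/2}.\tag{4}$$
Our second estimator is $\tilde\gamma=1-\tilde q$, where
$$\tilde q=p\,\frac{Q\hat\psi(\cdot-\hat\theta)}{P_1\hat\psi},\quad\text{clipped to }\Big[\hat q-\frac{k}{\sqrt N},\ \hat q+\frac{k}{\sqrt N}\Big].\tag{5}$$
If the program is infeasible or the denominator vanishes, set $\tilde q=\hat q$. Because of the clipping, every error bound for $\hat\gamma$ holds for $\tilde\gamma$ with an additional $k/\sqrt N$.

The population version of Eq. 4 determines the variance. View $H$ as a law of log-scores, and put $\xi=\log\lambda^S$ and $\mathcal D=C_c^\infty(-\infty,\xi)$. Define
$$W=\inf\{H\psi^2:\ \psi\in\mathcal D,\ H\psi=1,\ H\psi'=0\}.\tag{6}$$
Theorem 5 gives $W$ in closed form.

## Theoretical Convergence Analysis

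The main result is Theorem 3. It uses two assumptions, and shows that the second cannot be removed.

**Assumption 1.** The two samples are independent. The source scores are i.i.d. from $F$. The target scores are i.i.d. from a possibly biased cdf $G_m$ with $\|G_m-G\|\le b$.

**Assumption 2.** The normal shape $H$ is not self-similar.

**Theorem 3.** *Let Assumption 1 hold.*

**(a) Identifiability.** *Under Assumption 2, each $G$ has at most one $q$ that makes $(F,G,q)$ exact. If Assumption 2 fails, there are two exact instances with source $F$, the same $G$, and different contamination factors.*

**(b) Finite-sample error.** *Under Assumption 2, with probability at least $1-\alpha$,*
$$|\hat\gamma-\gamma^T|\le\frac{2(\eta+\varepsilon)}{\kappa},\qquad\varepsilon=b+\sqrt{\frac{\log(4/\alpha)}2}\Big(\frac1{\sqrt m}+\frac1{p\sqrt n}\Big),$$
*and $|G(\hat\lambda)-G(\lambda^T)|\le|\hat\gamma-\gamma^T|+\varepsilon$.*

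**(c) Minimax rate.** *Let $p,q_0\ge1/2$, $b=0$, $0<\kappa_0\le1/144$ and $\eta_0\ge0$. For all $n,m\ge1$,*
$$\frac{r}{4608}\le\inf_{\check\gamma}\ \sup_{\kappa\ge\kappa_0,\ \eta\le\eta_0}\mathbb E|\check\gamma-\gamma^T|\le8r,\qquad r=(1-q_0)\wedge\frac{\eta_0+N^{-1/2}}{\kappa_0}.$$
*The infimum is over all estimators. The estimator $\hat\gamma$ attains the upper bound without knowing $\kappa_0$ or $\eta_0$.*

**(d) Efficiency.** *Let $b=0$, and fix an exact instance satisfying Assumption 2 and $q_0<q<1$. Then $1\le W<\infty$. Put*
$$v^2=\frac{q(W-q)}m+\frac{q^2(W-p)}{pn}.$$
*Let $\mathcal N_M$ be the set of exact instances $(F',G',1-\gamma')$ with $\|F'-F\|+\|G'-G\|\le M/\sqrt N$. For every $M$, as $N\to\infty$,*
$$(\tilde\gamma-\gamma')/v\ \Rightarrow\ Z\sim\mathcal N(0,1)\quad\text{uniformly over }\mathcal N_M.$$
*Moreover, for every sequence of estimators $\check\gamma$ and every bounded, continuous, nondecreasing $w$,*
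$$\lim_{M\to\infty}\liminf_{N\to\infty}\ \sup_{\mathcal N_M}\mathbb E\,w(|\check\gamma-\gamma'|/v)\ge\mathbb E\,w(|Z|).$$

*Proof.* (a) The first claim follows from Propositions 1 and 2. If $H$ is self-similar with constant $c$, then $(F,H,1)$ and $(F,H,c)$ are both exact.

(b) Let $e=\|\hat G-G\|+\|\hat F-F\|/p$. The norms in Eqs. 2 and 3 differ by at most $e$ for every $(u,\sigma)$. Hence the minimum in Eq. 3 is at most $\eta+e$, and $L(\hat q)\le\eta+2e$. Proposition 2 gives
$$|\hat q-q|\le2(\eta+e)/\kappa.\tag{7}$$
This step is deterministic and holds for any cdfs $\hat F,\hat G$ and any minimizer.

An empirical cdf of $n$ i.i.d. points deviates from the true cdf by more than $x$ with probability at most $2\exp(-2nx^2)$ (Massart 1990). So $e\le\varepsilon$ with probability at least $1-\alpha$. Finally, $\hat G(\hat\lambda-)\le\hat q\le\hat G(\hat\lambda)$ and the continuity of $G$ give $|G(\hat\lambda)-\hat q|\le e$.

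(c) Integrating the same tail bound gives $\mathbb E e\le3\sqrt{\pi/(2N)}$. Eq. 7 and $|\hat q-q|\le1-q_0$ give the upper bound. The lower bound is Theorem 4.

(d) The three claims are Theorems 5, 6 and 7. $\square$

### Bounding the Minimax Error from Below

**Theorem 4.** *The lower bound in Theorem 3(c) holds.*

*Proof.* For $a\in[0,1]$, let $H_a(x)=(x+ax^2)/(1+a)$ on $[0,1]$. Its density lies in $[1/2,3/2]$. If $c=H_a(\lambda)$, then $(C_cH_a)(\lambda\,\cdot)=H_{a\lambda}$.

*Step 1: the sensitivity.* We claim that $d(H_a,H_{a'})\ge|a-a'|/24$. Let $D=\|H_a(\sigma\,\cdot)-H_{a'}\|$. By exchanging $a$ and $a'$, we may assume $\sigma\le1$. On $[0,1]$ the difference equals $A_1x+A_2x^2$, where
$$A_1=\frac{\sigma}{1+a}-\frac1{1+a'},\qquad A_2=\frac{a\sigma^2}{1+a}-\frac{a'}{1+a'}.$$
Its values at $1/2$ and $1$ give $|A_1|\le5D$ and $|A_2|\le6D$. Since $A_2-a\sigma A_1=(a\sigma-a')/(1+a')$, we get $|a\sigma-a'|\le22D$. Also $(1-\sigma)/2\le1-H_a(\sigma)\le D$. These two bounds prove the claim.

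Since $1-\lambda\ge\frac23(1-c)$, it follows that $d(C_cH_a,H_a)\ge a(1-c)/36$. Therefore $\kappa(H_a)\ge q_0a/36\ge a/72$.

*Step 2: two close instances.* Set
$$a=144\kappa_0,\quad\Delta=\frac12\Big[(1-q_0)\wedge\frac{\max(\eta_0,N^{-1/2})}{a}\Big],\quad a'=a(1-\Delta),\quad c=H_a(1-\Delta).$$
Then $a'\ge a/2$, so $H_a$ and $H_{a'}$ both have sensitivity at least $\kappa_0$. Also $\Delta/2\le1-c\le3\Delta/2$, so $c\ge q_0$. The difference $H_a-H_{a'}$ is $x^2-x$ times a coefficient in $[0,a\Delta]$. Thus
$$\|H_a-H_{a'}\|\le a\Delta/4,\qquad KL(H_a\|H_{a'})\le\chi^2(H_a\|H_{a'})\le\tfrac23(a\Delta)^2.$$
Let $F_a$ be the mixture of $H_a(2\,\cdot)$, with weight $p$, and the uniform law on $[1/2,1]$. Then $KL(F_a\|F_{a'})=p\,KL(H_a\|H_{a'})$. Choose a pair of instances as follows.

- If $\eta_0>N^{-1/2}$, take $(F_a,H_a,1)$ and $(F_a,H_a,c)$. The first is exact, and the second has mismatch at most $a\Delta/4\le\eta_0$.
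- If $\eta_0\le N^{-1/2}$ and $n\le m$, take the exact instances $(F_a,H_a,1)$ and $(F_{a'},H_a,c)$.
- If $\eta_0\le N^{-1/2}$ and $m<n$, take the exact instances $(F_{a'},H_a,c)$ and $(F_{a'},H_{a'},1)$.

The KL divergence between the two laws of the data is zero in the first case and at most $\frac23N(a\Delta)^2\le1/6$ otherwise. By Pinsker's inequality, their total variation distance is below $1/2$. The two contamination factors differ by $1-c$, so the two risks of any estimator sum to at least $(1-c)/2$. One of them is at least $\Delta/8\ge r/4608$. $\square$

### Computing the Variance Factor

For the rest of this section, all cdfs refer to log-scores. This does not change supremum distances. Call $H$ *regular* if it has a locally absolutely continuous density $h$ on $(-\infty,\xi)$ with $I=\int_{-\infty}^{\xi} h'^2/h<\infty$.

In that case put $\ell=h'/h$. By Cauchy-Schwarz, $h'$ is integrable. So $h$ has limits at both ends, the limit at $-\infty$ is zero, and $h_\xi:=h(\xi-)=H\ell$.

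**Theorem 5.** *Let Assumption 2 hold. If $H$ is regular, then $I>h_\xi^2$ and $W=I/(I-h_\xi^2)$. Otherwise $W=1$. In both cases there is a constant $\mu$ such that*
$$H\psi^2\ge W\,(H\psi+\mu H\psi')^2\quad\text{for all }\psi\in C_c^1(-\infty,\xi).\tag{8}$$

*Proof.* As $H$ is carried by $(-\infty,\xi)$, the space $\mathcal D$ is dense in $L^2(H)$. Let $\Lambda\psi=H\psi'$ on $\mathcal D$.

We first show that $H$ is regular if and only if $|\Lambda\psi|\le C\|\psi\|_{L^2(H)}$ for some $C$. If $H$ is regular, then $\Lambda\psi=-H(\ell\psi)$, which gives the bound. Conversely, the bound and the Riesz theorem give $\Lambda\psi=-H(\ell\psi)$ for some $\ell\in L^2(H)$. The distributional derivative of the measure $dH$ on $(-\infty,\xi)$ is then the finite signed measure $\ell\,dH$. Hence $H$ has a density $h$, whose weak derivative is the integrable function $\ell h$. So $H$ is regular.

Suppose $H$ is not regular. Then there are $\chi_j\in\mathcal D$ with $\Lambda\chi_j=1$ and $\chi_j\to0$ in $L^2(H)$. For $\psi\in\mathcal D$, the functions $\psi-(\Lambda\psi)\chi_j$ lie in $\ker\Lambda$ and tend to $\psi$. So $\ker\Lambda$ is dense in $L^2(H)$. Approximating the constant 1 gives $W\le1$. Jensen's inequality gives $W\ge1$ and Eq. 8 with $\mu=0$.

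Suppose $H$ is regular. Then $I-h_\xi^2$ is the variance of $\ell$. If it were zero, $h$ would be exponential. The original shape would then be a power law, contradicting Assumption 2.

In particular $\ell\ne0$, so some $\chi\in\mathcal D$ has $\Lambda\chi=1$. The continuous correction $\psi\mapsto\psi-(\Lambda\psi)\chi$ shows that $\ker\Lambda$ is dense in $\ell^\perp$. The projection of 1 onto $\ell^\perp$ is $g=1-h_\xi\ell/I$, with $Hg^2=1-h_\xi^2/I$. Minimizing $H\psi^2$ over $\ell^\perp$ subject to $H\psi=H(g\psi)=1$ gives $W=1/Hg^2$. Finally, $H(g\psi)=H\psi+(h_\xi/I)H\psi'$ for all $\psi\in C_c^1(-\infty,\xi)$, so Eq. 8 is the Cauchy-Schwarz inequality. $\square$

### Attaining the Optimal Variance

**Theorem 6.** *In the setting of Theorem 3(d), let the data come from any sequence of instances $(F_N,G_N,q_N)\in\mathcal N_M$. Then $(\tilde q-q_N)/v\Rightarrow\mathcal N(0,1)$.*

*Proof.* By exactness there are shifts $\theta,\theta_N$ with $C_qG(\cdot+\theta)=H$ and $C_{q_N}G_N(\cdot+\theta_N)=C_pF_N$. Since $1\le W<\infty$ and $p,q<1$, the quantity $v$ has exact order $N^{-1/2}$.

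*Step 1: the shift.* Define $e$ as in Eq. 7, relative to the fixed instance $(F,G,q)$. Then $e=O_P(N^{-1/2})$, $|\hat q-q|\le2e/\kappa$, and the minimum in Eq. 3 is at most $e$. Therefore
$$q\|H(\cdot+\hat\theta-\theta)-H\|=\|G(\cdot+\hat\theta)\wedge q-qH\|\le2e+|\hat q-q|.$$
Choose $A$ with $H(A)-H(-A)\ge1/2$. Covering $[-A,A]$ by intervals of length $|\tau|$ shows that
$$\|H(\cdot+\tau)-H\|\ge\frac{|\tau|}{4A+2|\tau|}.$$
Hence $\hat\theta-\theta=O_P(N^{-1/2})$. The same argument applies with $(F_N,G_N)$ in place of $(\hat F,\hat G)$, where $(q_N,\theta_N)$ is a minimizer. Thus $q_N\to q$, and both $\hat q-q_N$ and $\hat\theta-\theta_N$ are $O_P(N^{-1/2})$.

*Step 2: the spline.* We use two standard properties of B-splines (de Boor 2001). Their integer translates form a nonnegative partition of unity. Differentiation replaces the coefficients by their differences and lowers the degree by one.

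So any spline with $|\beta_j|\le k$ and indices $|j|\le k^2$ satisfies $\|\psi\|\le k$, $\|\psi'\|\le2k^2$ and $\|\psi''\|\le4k^3$, and its support has length $O(k)$. The total variations of $\psi$, $\psi'$ and $\psi^2$ are therefore $O(k^4)$. The cdfs of $P_0$, $F_N$ and $F$ are within $O_P(N^{-1/4})$ of each other. Integrating by parts, the means of these three functions under these three laws agree up to $O_P(k^4N^{-1/4})=o_P(1/k)$, uniformly over all such splines.

With probability tending to one, the three cdfs differ by less than $1/k$. Every admissible spline is then supported in $\{F<p\}\cap\{F_N<p\}$. On this set,
$$F=pH,\qquad G_N(\cdot+\theta_N)=(q_N/p)F_N.\tag{9}$$

Fix $\phi$ satisfying the constraints of Eq. 6. By the two spline properties, the spline with $\beta_j=\phi(j/k)$ and its derivative approximate $\phi$ and $\phi'$ uniformly within $O(1/k)$. For large $k$, its support lies in a fixed compact subset of $\{F<p\}$. With probability tending to one, it is therefore admissible and feasible in Eq. 4.

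Hence $H\hat\psi^2\le H\phi^2+o_P(1)$ for every such $\phi$. The constraints in Eq. 4 give $H\hat\psi\to1$ and $H\hat\psi'\to0$, so Eq. 8 gives $H\hat\psi^2\ge W-o_P(1)$. We conclude that, in probability,
$$F_N\hat\psi\to p,\qquad F_N\hat\psi'\to0,\qquad F_N\hat\psi^2\to pW.\tag{10}$$

*Step 3: the limit.* Condition on the first $n_0$ source scores, which determine $\hat\psi$. Put $U=Q\hat\psi(\cdot-\theta_N)$ and $V=P_1\hat\psi$. By Eqs. 9 and 10, $Q\hat\psi'(\cdot-\theta_N)$ has conditional mean $o_P(1)$. Its conditional variance is at most $4k^4/m$. Taylor's formula and Step 1 give
$$Q\hat\psi(\cdot-\hat\theta)=U-(\hat\theta-\theta_N)\,Q\hat\psi'(\cdot-\theta_N)+O_P(k^3/N)=U+o_P(v).$$
Likewise $V\to p$ in probability. Before clipping, we therefore have
$$\tilde q-q_N=\frac pV\Big(U-\frac{q_N}pV\Big)+o_P(v).$$
By Eq. 9, the term in parentheses is conditionally a sum of independent centered variables, each bounded by $O(k/N)=o(v)$. By Eq. 10, its conditional variance is
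$$\frac{qW-q^2+o_P(1)}m+\frac{q^2}{p^2}\cdot\frac{pW-p^2+o_P(1)}{n-n_0}=v^2(1+o_P(1)).$$
Lindeberg's theorem gives the normal limit conditionally, and hence unconditionally. The unclipped estimate is within $O_P(N^{-1/2})$ of $\hat q$, and $k\to\infty$. So the clipping is inactive with probability tending to one. $\square$

### Showing That the Variance Is Optimal

A perturbation that raises a threshold would reach the unrestricted anomaly scores and could destroy exactness. We avoid this by perturbing in one direction only.

**Theorem 7.** *The lower bound in Theorem 3(d) holds.*

*Proof.* After a fixed shift of the target, we may assume $\theta=0$. Both $F$ and $G$ then have the form $\pi H+(1-\pi)A$. Here $\pi$ is $p$ or $q$, and $A$ is the domain's own continuous law on $[\xi,\infty)$.

Suppose $H$ is regular, and extend $h$ by the constant $h_\xi$ to the right of $\xi$. For $(a,\tau)$ near zero, let $K_{a,\tau}$ have density $\pi e^ah(x+\tau)$ on $(-\infty,\xi)$, with its remaining mass distributed according to $A$. For $\tau\ge0$ and $c\in(0,1]$,
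$$C_{c\pi e^a}K_{a,\tau}=C_cH(\cdot+\tau).$$
Use parameters $(a_1,\tau_1)$ for the source and $(a_2,\tau_2)$ for the target, all small and nonnegative. Taking $c=e^{-a_1}$ shows that we obtain an exact instance with the same $p$ and with $q'=qe^{a_2-a_1}$. Its cdfs differ from $F$ and $G$ by $O(a_i+\tau_i)$, because $h'$ is integrable.

Since $I<\infty$, the function $\sqrt h$ has a square-integrable weak derivative. So the family $K_{a,\tau}$ is differentiable in quadratic mean at zero. Its score is $(1,\ell)$ below $\xi$ and $-\frac{\pi}{1-\pi}(1,h_\xi)$ above $\xi$. Its information matrix is
$$\frac{\pi}{1-\pi}\begin{pmatrix}1&h_\xi\\h_\xi&(1-\pi)I+\pi h_\xi^2\end{pmatrix}.$$
By Theorem 5 this matrix is invertible, and the upper left entry of its inverse is $(W-\pi)/\pi$.

If $H$ is not regular, drop $\tau$ and use $K_a=\pi e^aH+(1-\pi e^a)A$. The inverse information is then $(1-\pi)/\pi$, which again equals $(W-\pi)/\pi$.

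Write the source and target parameters as $z_1/\sqrt n$ and $z_2/\sqrt m$. Put $z=(z_1,z_2)$, and let $\Sigma$ be the block diagonal matrix formed by the two information matrices. Every subsequence has a further subsequence along which $q/(v\sqrt n)$ and $q/(v\sqrt m)$ converge. Along it, $(q'-q)/v\to g^\top z$ for a vector $g$, and the definition of $v$ gives $g^\top\Sigma^{-1}g=1$.

We now use three facts from Hájek-Le Cam theory (van der Vaart 1998, Chapters 7–9).

1. Differentiability in quadratic mean makes these local experiments converge to the observation of $\mathcal N(z,\Sigma^{-1})$.
2. For a finitely supported prior on $z$, the lower limit of the Bayes risks is at least the Bayes risk in this Gaussian experiment.
3. In the Gaussian experiment, the supremum over finitely supported priors of the Bayes risk for estimating $g^\top z$ under the loss $w(|\cdot|)$ is $\mathbb E\,w(|Z|)$.

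Translating a prior does not change its Gaussian Bayes risk. Any finitely supported prior can therefore be moved into the nonnegative orthant. For large $M$ and $N$, all of its points then give exact instances in $\mathcal N_M$. The supremum of the risk over $\mathcal N_M$ dominates the Bayes risk, which proves the claim. $\square$

## Implications

We use the theory to answer four questions.

**Q1. What does it give for TRADE itself?** Let $s,t,t_m$ be the densities on $[0,1]$ of $F,G,G_m$, and let $s^\lambda,t^\lambda,t_m^\lambda$ be the densities of their rescaled $\lambda$cuts. TRADE chooses $\lambda_m$ to minimize $KL(s^{\lambda^S}\|t_m^\lambda)$ over $[\delta,1]$. Its estimate $\hat\gamma_m$ has mean $1-G_m(\lambda_m)$.

**Corollary 8.** *Suppose that $t\ge t_0>0$, $\lambda^T\ge\delta$ with $\delta\in(0,1)$, and $KL(s^{\lambda^S}\|t^{\lambda^T})=0$. Let Assumption 2 hold with $q_0=G(\delta)$, and let $r_m=\|t_m-t\|/t_0\le1/3$. Then every minimizer satisfies*
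$$|\lambda_m-\lambda^T|\le\frac{4r_m}{\kappa t_0},\qquad|\mathbb E\hat\gamma_m-\gamma^T|\le\frac{5r_m}\kappa.$$
*If $s$ is continuous and positive at 0, then Assumption 2 holds exactly when $s$ is not almost everywhere constant on $[0,\lambda^S]$.*

*Proof.* The ratio $t_m^\lambda/t^\lambda$ and its reciprocal are within $2r_m/(1-r_m)\le3r_m$ of 1. Bounding KL by $\chi^2$, the objective is at most $9r_m^2$ at $\lambda^T$, and hence at $\lambda_m$. Pinsker's inequality and the triangle inequality give
$$L(G(\lambda_m))\le3r_m/\sqrt2+3r_m/2\le4r_m.$$
By Proposition 2, $|G(\lambda_m)-q|\le4r_m/\kappa$. Both bounds follow from $t\ge t_0$, $\|G_m-G\|\le r_m$ and $\kappa\le1$.

For the last claim, suppose that $H(\rho x)=cH(x)$ on $[0,\lambda^S]$. Letting $x\to0$ gives $c=\rho$. Then $H(x)=H(\rho^jx)/\rho^j\to s(0)x/p$, so $H$ is uniform. Conversely, a uniform shape is self-similar. $\square$

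**Q2. How much is lost by having no target labels?** When $n/m\to\infty$,
$$mv^2\to\gamma^T(1-\gamma^T)+q(W-1).$$
The first term is the scaled variance of the anomaly fraction in a fully labeled target sample. The second is the exact cost of replacing the labels by a source domain. By Theorem 5, this cost is zero precisely when the shape is not regular or its density vanishes at the threshold. Step 2 of Theorem 6 also shows that $P_0\hat\psi^2/p\to W$, which yields asymptotically exact confidence intervals.

**Q3. What if the detector ranks imperfectly?** Suppose that the scores of the truly normal examples have the same law in both domains, up to scale. Let $\zeta^S,\zeta^T$ be the probabilities that an example is an anomaly and scores below its domain's threshold. If $K$ is the cdf of the target's truly normal scores, then $0\le G\wedge q-qK\le\zeta^T$, and likewise for the source. Hence Theorem 3(b) applies with $\eta\le\zeta^T+\zeta^S/p$.

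**Q4. What if the domains also differ by an offset?** Proposition 2 and Theorem 3(b) use the rescalings only through Eq. 1 and the fact that $d$ is a pseudometric. They therefore hold for any group of increasing bijections of the score axis, such as the affine maps of $\mathbb R$. The estimator, $\eta$ and $\kappa$ are then defined with that group, and Assumption 2 is replaced by $\kappa>0$.

## Discussion and Conclusion

Transferring the contamination factor by shape obeys a dichotomy. A self-similar normal shape does not identify it. Every other continuous shape identifies it at the parametric rate. The sensitivity $\kappa$ governs the minimax error in finite samples, and the factor $W$ gives the exact optimal asymptotic variance.

**Benefits and limitations.** The estimators need no density estimates, and the finite-sample guarantee degrades linearly with bias and mismatch. As in the TRADE theorem, the scoring function is treated as fixed. For scores computed on the detector's own training data, Eq. 7 remains valid, but $e$ needs a separate bound. The efficiency result is asymptotic and concerns exact instances under rescaling. The tuning in Eq. 4 was chosen to keep the proof short, and we have not evaluated either estimator empirically.
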